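\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\newcommand{\FF}{\mathbb F}

\begin{document}

\title{Any Constant Coded Caching Gain with Nearly Linear
Subpacketization and Constant $KM/N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a caching system with $K$ users, $N$ files and caches of size $M$,
let $t=KM/N$. When $t$ is constant, a placement delivery array needs
$F=\Omega(K^{g-1})$ packets per file to reach rate $K/g$ for a fixed
integer $g\geq 2$. We show that general linear delivery removes the
dependence of this exponent on $g$. For every $g$ and every $\delta>0$
there is a constant $t_0$ such that every system with $t\geq t_0$ has a
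scheme with uncoded placement, binary linear delivery, rate at most $K/g$
and $F=O(K^{1+\delta})$. For constant $t$, $N\geq K$ and the same uncoded
placement for all files, no exponent below $1$ is possible. More
generally, for every $t\geq 4$ we obtain $F\leq K^{1+\delta}$ and rate at
most $2Kt^{-c/\log\log t}$, where $c>0$ depends only on $\delta$. For
$t\geq K^{\alpha}$ with any fixed $\alpha>0$, and $K$ large, we obtain
$F\leq K$ and rate $K^{1-\Omega(1)}$.
\end{abstract}

\section{Introduction}

In a $(K,M,N)$ caching system, a server holds $N$ files and broadcasts to
$K$ users, each of which has room for $M$ files. The caches are filled
before the demands are known. Each user then asks for one file, and the
server sends a message from which all users can decode. The worst-case
length of this message, measured in files, is the rate $R$. The number
$F$ of packets into which a file is cut is the subpacketization. We write
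$t=KM/N$ for the number of copies of the library that the caches can hold
together.

For integer $t$, Maddah-Ali and Niesen \cite{MN} achieved
\begin{align}\label{eq-MN}
R=\frac{K-t}{t+1},\qquad F=\binom{K}{t}.
\end{align}
This rate is optimal under uncoded placement when $N\geq K$
\cite{WTP,YMA}. The factor $t+1$ saved over uncoded delivery is the
coding gain. If $t$ is fixed and $K$ grows, then $F=\Theta(K^t)$, so each
additional unit of gain costs a factor of order $K$ in subpacketization.

Much work has gone into lowering $F$, for example by grouping users
\cite{SJTLD}, by placement delivery arrays (PDAs) \cite{YCTC} and by
hypergraphs \cite{SZG}. PDAs describe one-shot delivery, in which each
wanted packet is decoded from a single transmission (see \cite{CHWW}).
They work well for large caches. Using the graphs of Alon, Moitra and
Sudakov \cite{AMS}, it was shown in \cite{STD} that $F=K$ and
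$R=K^{\epsilon}$ are possible when $t$ is a power of $K$ with exponent
close to $1$. A second construction in \cite{AMS} gives $F=K$ and a
polynomial gain for $t\geq K^{1/2+\epsilon}$, and related arrays appear
in \cite{WPCWC}. Song, Cai and Shi \cite{SCS} gave a family that also
covers small caches, with $F=O(K^{n+1})$ for each fixed $n\leq t$. They
asked for the best rate attainable with polynomial subpacketization.

For bounded $t$, all these schemes meet the same obstacle. A PDA with
$F=O(K^{n+1})$ has gain at most $n+2+o(1)$, and one with
$F\leq K^{2-\epsilon}$ has gain at most $2+o(1)$ (see Theorem
\ref{thm-pda}). We know of no earlier scheme with uncoded placement that
passes the latter limit when $t$ is bounded and $N\geq K$. This raises a
basic case of the question in \cite{SCS}: must the degree of the
polynomial grow with the gain?

In this paper we show that it need not. For each $\delta\in(0,1]$ we
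construct schemes with uncoded placement and binary linear delivery that
have the following parameters.
\begin{itemize}
\item[1)] For every $g\geq2$, if $t$ exceeds a constant depending only on
$g$ and $\delta$, then
$$R\leq K/g,\qquad F=O\big((N/M)^{1+\delta}\big)=O(K^{1+\delta}).$$
\item[2)] For every $t\geq 4$, with $c>0$ depending only on $\delta$,
$$R\leq 2Kt^{-c/\log\log t},\qquad F\leq K^{1+\delta}.$$
\item[3)] For every $\alpha\in(0,1)$ there is $\beta>0$ such that, if
$t\geq K^\alpha$ and $K$ is large, then $R\leq K^{1-\beta}$ and
$F\leq K$.
\end{itemize}
If $N\geq K$ and all files have the same uncoded placement, then any rate
below $K$ requires $F\geq N/M$. Hence the infimum of the degrees that
suffice for gain $g$ at some constant $t$ is exactly $1$, for every
$g\geq2$. The gain in 2) is smaller than the optimal gain $t+1$, and our
constants are large.

The construction is recursive. A user cancels interference with packets
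of other users' files that it has already decoded, and only the last
level of the recursion uses the cache. The packets are binary, but their
addresses are vectors over $\FF_3$. The difference of characteristics is
what lets the recursion stop after a number of levels that does not
depend on $K$.

Several ingredients are known. Decoding through a low-rank matrix is the
minrank method of index coding \cite{BBJK}. Exchanging address
coordinates according to the words of a code comes from
\cite[Sec.~2.2]{AMS}. The set systems in Lemma \ref{lem-FW} are those of
Frankl and Wilson \cite{FW}, whose different ranks in two characteristics
were exploited by Alon \cite{Alon} and by Lubetzky and Stav \cite{LS}.
The idea of letting matrix labels on a binary linear circuit rearrange
address fields comes from recent work on undirected network coding; see
\cite{LLL}. Our contribution is the recursion on the defect of a view
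(Lemmas \ref{lem-step} and \ref{lem-main}) and the caching schemes that
it yields.

Section II fixes the model. Section III introduces views and constructs
codes for them. Section IV turns these codes into caching schemes and
compares them with PDAs. Section V concludes.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. Logarithms are to base $2$ unless another
base is shown.

The files are $\mathbf W_1,\dots,\mathbf W_N\in\FF_2^F$, and
$0<M\leq N$. All our schemes use \emph{identical uncoded placement}: each
user is given a set of at most $FM/N$ packet indices, and stores the
packets with these indices from every file. Given the demand vector
$\mathbf d\in[N]^K$, the server broadcasts at most $RF$ bits. User $k$
must recover $\mathbf W_{d_k}$ from these bits, its cache and
$\mathbf d$. The delivery is \emph{binary linear} if, for each
$\mathbf d$, encoding and decoding are $\FF_2$-linear. Such a scheme also
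applies, bit by bit, to longer packets. The number $t=KM/N$ need not be
an integer.

If $F<N/M$, an identical uncoded placement stores nothing. So for
$N\geq K$, a rate $R<K$ forces $F\geq N/M$.

A \emph{PDA} \cite{YCTC} for the system is an $F\times K$ array whose
entries are stars or symbols from $[S]$, with at most $FM/N$ stars in
each column. Whenever two distinct cells $(y,k)$ and $(y',k')$ hold the
same symbol, the cells $(y,k')$ and $(y',k)$ must hold stars. The stars
mark cached packets, and the server sends one XOR for each symbol, so
$R=S/F$.

\section{Views of a Ternary Address Space}

Throughout this section, $m$ and $s$ are positive integers, and
$$U=\FF_3^m,\qquad Y=\FF_3^{m+s},\qquad V=U\times Y.$$
We also regard $U$ as the subspace $U\times\{0\}$ of $V$. A \emph{table}
is a function $x:V\to\FF_2$. In Section IV, $U$ will index users, $Y$
will index packets, and $x(u,y)$ will be packet $y$ of the file wanted by
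user $u$. A user who caches index $y$ therefore knows $x(u,y)$ for all
$u$.

\begin{defn}
A \emph{view} is a surjective $\FF_3$-linear map $\pi:V\to U$. Its
\emph{defect} is $\dim\pi(U)$. The \emph{standard view} is
$\pi_0(u,y)=u$, which has defect $m$.
\end{defn}

A view describes a delivery task: user $v$ is to learn the entries at all
addresses $z$ with $\pi(z)=v$.

\begin{defn}\label{def-code}
Let $\rho\geq0$ and let $w$ be a positive integer. A
\emph{$(\rho,w)$-code} for a view $\pi$ consists of
\begin{itemize}
\item[(i)] \emph{cache sets} $C_{v,j}\subseteq Y$, for $v\in U$ and
$j\in[w]$, each of size at most $w|Y|/|U|$, and
\item[(ii)] an $\FF_2$-linear map that takes $w$ tables $x_1,\dots,x_w$
to a \emph{broadcast} of at most $\rho w|V|$ bits,
\end{itemize}
with the following property. For every $v\in U$, each entry $x_i(z)$ with
$i\in[w]$ and $\pi(z)=v$ is a linear function of the broadcast and of the
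entries $x_j(u,y)$ with $j\in[w]$, $u\in U$ and $y\in C_{v,j}$.
\end{defn}

Using a $(\rho,w)$-code on several groups of tables gives a
$(\rho,w')$-code for every multiple $w'$ of $w$. We will do this without
further mention. Views of small defect can be served from the cache
alone.

\begin{lem}\label{lem-direct}
Every view of defect $r$ has a $(0,4^r)$-code.
\end{lem}
\begin{IEEEproof}
Let $C_{v,j}=\{y\in Y:\pi(0,y)\in v+\pi(U)\}$ for all $j$. If
$\pi(u,y)=v$, then $y\in C_{v,j}$, so no broadcast is needed. Since $\pi$
is surjective, $y\mapsto\pi(0,y)+\pi(U)$ maps $Y$ linearly onto
$U/\pi(U)$. Hence $|C_{v,j}|=3^{r}|Y|/|U|\leq 4^r|Y|/|U|$.
\end{IEEEproof}

The next object is used to lower the defect.

\begin{defn}
Let $r\geq1$ be an integer and let $r'\geq0$ be real. An
\emph{$(r,r')$-alignment} of size $n$ and rank $\kappa$ consists of
\begin{itemize}
\item[(i)] an $n\times n$ matrix $B$ over $\FF_2$ of rank $\kappa$ whose
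diagonal entries are all $1$, and
\item[(ii)] invertible matrices $H_1,\dots,H_n$ of order $2r+s$ over
$\FF_3$,
\end{itemize}
such that, whenever $i\neq j$ and $B_{ij}=1$, the upper left $r\times r$
block of $H_iH_j^{-1}$ has rank at most $r'$.
\end{defn}

\begin{lem}\label{lem-step}
Suppose that there is an $(r,r')$-alignment of size $n$ and rank
$\kappa$, and that every view of defect at most $r'$ has a
$(\rho,w)$-code. Then every view of defect $r$ has a
$(\kappa/n+n\rho,\;nw)$-code.
\end{lem}
\begin{IEEEproof}
Let $\pi$ have defect $r$, and put $U_0=U\cap\ker\pi$. Choose subspaces
$U_1$ and $P$ with
$$U=U_0\oplus U_1,\qquad \ker\pi=U_0\oplus P.$$
We have $\dim U_0=m-r$ and $\dim\ker\pi=m+s$, so $\dim U_1=r$ and
$\dim P=r+s$. Since $U_1\cap\ker\pi=0$, we can write
$$V=U_1\oplus P\oplus U_0\oplus Q$$
for some subspace $Q$. Take a basis of $U_1$ followed by a basis of $P$.
Let $h_i$ be the automorphism of $V$ that acts as $H_i$ on $U_1\oplus P$
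in this basis, and as the identity on $U_0\oplus Q$.

Call $(i,j)$ an \emph{active pair} if $i\neq j$ and $B_{ij}=1$. For such
a pair consider the view
$$\pi_{ij}=\pi\circ h_i\circ h_j^{-1}.$$
Let $A_{ij}:U_1\to U_1$ be the upper left block of $H_iH_j^{-1}$. As
$\pi$ vanishes on $P$ and on $U_0$, we have
$\pi_{ij}(u_0+u_1)=\pi(A_{ij}u_1)$ for $u_0\in U_0$ and $u_1\in U_1$. So
$\pi_{ij}$ has defect at most $r'$. Fix a $(\rho,w)$-code for it, with
cache sets $C^{ij}_{v,l}$.

Now index $nw$ tables as $x_{j,l}$ with $j\in[n]$ and $l\in[w]$. The
cache set of $v$ for the table $x_{j,l}$ is the union of the sets
$C^{ij}_{v,l}$ over all $i$ such that $(i,j)$ is active. Its size is at
most $nw|Y|/|U|$. The broadcast has two parts.
\begin{itemize}
\item[a)] For each $l\in[w]$ and $\zeta\in V$, send the inner products of
the vector $\big(x_{j,l}(h_j\zeta)\big)_{j\in[n]}$ with $\kappa$ fixed
vectors that span the row space of $B$.
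\item[b)] For each active pair $(i,j)$, send the broadcast of the code
for $\pi_{ij}$, applied to $x_{j,1},\dots,x_{j,w}$.
\end{itemize}
The number of bits is at most
$$\kappa w|V|+n^2\rho w|V|=(\kappa/n+n\rho)\,nw|V|.$$

It remains to decode $x_{i,l}(z)$ at user $v=\pi(z)$. Put
$\zeta=h_i^{-1}z$. From part a) and the $i$th row of $B$, the user
obtains
\begin{align}\label{eq-row}
x_{i,l}(z)+\sum_{j:\,(i,j)\text{ active}}x_{j,l}(h_j\zeta).
\end{align}
For each $j$ in the sum, $\pi_{ij}(h_j\zeta)=\pi(h_i\zeta)=v$. Hence the
user can compute $x_{j,l}(h_j\zeta)$ from part b) and its cache sets.
Subtracting these terms from \eqref{eq-row} leaves $x_{i,l}(z)$. All
these operations are $\FF_2$-linear.
\end{IEEEproof}

We need two kinds of alignment. The first has rank $1$. It lowers the
defect, but in general not to zero.

\begin{lem}\label{lem-sets}
Let $r\geq 1$ and $n\geq2$ be integers. There is an $(r,r')$-alignment of
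size $n$ and rank $1$ in each of these cases:
\begin{itemize}
\item[1)] $\log n\leq r/8$ and $r'=3r/4$;
\item[2)] $r'=\max\{6r^2/s,\ \log n\}$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Let $p=\lfloor(2r+s)/r\rfloor$, so that $p\geq2$ and $p\geq s/r$. Let
$\theta$ be the probability that a uniformly random word in $[p]^r$
agrees with a fixed word in more than $r'$ positions. In case 1), the
expected number of agreements is at most $r/2$, and Hoeffding's
inequality gives $\theta\leq e^{-r/8}\leq1/n$. In case 2), put
$a=\lfloor r'\rfloor+1$. Then
$$\theta\leq\binom ra p^{-a}\leq\Big(\frac{er^2}{as}\Big)^a
\leq 2^{-a}\leq\frac1n.$$
In both cases we can choose words $c_1,\dots,c_n\in[p]^r$, one at a time,
so that any two agree in at most $r'$ positions.

Identify $rp$ of the $2r+s$ coordinates with $[r]\times[p]$, and let
$Z_i=\{(k,c_i(k)):k\in[r]\}$. Let $H_i$ be a permutation matrix that
moves the coordinates in $Z_i$ to the first $r$ positions. The upper left
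$r\times r$ block of $H_iH_j^{-1}$ has rank $|Z_i\cap Z_j|$, which is at
most $r'$ for $i\neq j$. Take $B$ to be the all-one matrix.
\end{IEEEproof}

The second kind removes the defect completely. It needs $r$ to be small
compared with $s$, and then $n/\kappa$ can be exponential in $s/r$.

\begin{lem}\label{lem-FW}
Let $q\geq2$ be a power of $2$, and let $r\geq1$ satisfy
$6qr\leq 2r+s$. There is an $(r,0)$-alignment whose size $n$ is a power
of $2$ with $n\leq2^{6q}$, and whose rank is at most $2^{1-q}n$.
\end{lem}
\begin{IEEEproof}
Put $\kappa_0=\binom{6q-1}{q-1}$. Then
$$\binom{6q-1}{2q-1}=\kappa_0\prod_{k=q}^{2q-1}\frac{6q-k}{k}
\geq 2^q\kappa_0.$$
Let $n$ be the largest power of $2$ not exceeding the left side. Thus
$2^{q-1}\kappa_0\leq n\leq 2^{6q}$. Choose distinct $(2q-1)$-subsets
$Z_1,\dots,Z_n$ of $[6q-1]$, and define
$$B_{ij}=\binom{|Z_i\cap Z_j|}{q-1}\bmod 2.$$
The binomial coefficient counts the $(q-1)$-sets contained in both $Z_i$
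and $Z_j$. So $B$ is a sum of $\kappa_0$ matrices of rank at most $1$. By
Lucas' theorem, $B_{ij}=1$ exactly when
$|Z_i\cap Z_j|\equiv-1\pmod q$. Hence $B_{ii}=1$, and for $i\neq j$ we
have $B_{ij}=1$ only if $|Z_i\cap Z_j|=q-1$.

Let $\chi_i$ be the indicator vector of $Z_i$. In $\FF_3^{6q}$ put
$a_i=(\chi_i,1)$ and $f_i=(\chi_i,1-q)$. Then
$$f_i\cdot a_j=|Z_i\cap Z_j|-(q-1).$$
For $i=j$ this equals $q$, which is nonzero in $\FF_3$. So the matrix
whose first column is $a_i$ and whose other columns form a basis of
$f_i^{\perp}$ is invertible. Call its inverse $G_i$. The first row of
$G_i$ is $q^{-1}f_i$, and therefore the upper left entry of
$G_iG_j^{-1}$ is $q^{-1}f_i\cdot a_j$. This is zero when $i\neq j$ and
$B_{ij}=1$.

Finally, let $H_i$ be block diagonal with blocks $G_i\otimes I_r$ and
$I_{2r+s-6qr}$. The upper left $r\times r$ block of $H_iH_j^{-1}$ is
$(q^{-1}f_i\cdot a_j)I_r$, as required.
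\end{IEEEproof}

\begin{exam}\label{exm-triples}
Take $q=2$, and use all $165$ triples in $[11]$ in the proof above. Then
$B_{ij}=|Z_i\cap Z_j|\bmod2$, and $B$ has rank at most $11$. With $r=m$
and $s=10m$, Lemmas \ref{lem-direct} and \ref{lem-step} give a
$(1/15,165)$-code for $\pi_0$, whatever the value of $m$.
\end{exam}

\begin{rem}
Lemma \ref{lem-FW} would fail for addresses over $\FF_2$. The matrix
formed by the $n^2$ upper left blocks $A_{ij}$ has rank at most $2r+s$.
If $r'=0$, multiplying each $A_{ij}$ by $B_{ij}$ turns it into $I_{nr}$.
Over a common field this gives $nr\leq\kappa(2r+s)$, as in Haemers' bound
\cite{Haemers}. So $n/\kappa$ would be at most linear in $s/r$.
\end{rem}

We now combine the two kinds. Each use of Lemma \ref{lem-step} asks the
next level for roughly the square of the current gain. Once $r/s$ is
small, Lemma \ref{lem-sets} roughly squares $s/r$ as well. The required
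gain therefore stays polynomial in $s/r$, and the exponential gain of
Lemma \ref{lem-FW} soon overtakes it.

\begin{lem}\label{lem-main}
There is an absolute constant $C_1$ with the following property. Let
$0<\delta\leq1$ and $s=\lceil\delta m\rceil$. Let $b\geq2$ be an integer,
and put $\lambda=\log(2+\min\{b,m/b\})$. Then $\pi_0$ has a
$(2^{2-b},2^L)$-code for some integer $L\leq C_1b\lambda/\delta^3$.
\end{lem}
\begin{IEEEproof}
Define
$$\ell_1=\Big\lceil\log_{4/3}\frac{12}{\delta}\Big\rceil,\qquad
\ell_2=\big\lceil\log\big(2(\ell_1+1+\lambda)\big)\big\rceil,$$
and put $\ell=\ell_1+\ell_2$ and $X=2^{\ell_2}$. For $0\leq i\leq\ell$
let $b_i=2^ib$. Define real numbers $r_i$ by $r_0=m$ and
$$r_{i+1}=\begin{cases}3r_i/4,&0\leq i<\ell_1,\\
6r_i^2/s,&\ell_1\leq i<\ell.\end{cases}$$
Then $6r_{\ell_1}/s\leq1/2$, and $6r_i/s$ is squared at each later step.
Hence $r_\ell\leq 2^{-X}s/6$.

We first show that
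\begin{align}\label{eq-stop}
12b_\ell r_\ell\leq s\qquad\text{or}\qquad r_\ell\leq b.
\end{align}
If $b\leq m/b$, then $\lambda\geq\log b$, so
$2^{\ell_1+1}b\leq2^{X/2}$. Also $X\leq 2^{X/2}$, since $X\geq4$. Thus
$2b_\ell=2^{\ell_1+1}bX\leq2^X$, which gives the first alternative. If
$b>m/b$, then $2^X\geq2^\lambda\geq m/b$. As $s\leq m$, the second
alternative follows.

Put $L_i=17b_\ell-b_i$. We prove the following claim by downward
induction on $i=\ell,\dots,0$: \emph{every view of defect at most
$\max\{r_i,8b_i\}$ has a $(2^{2-b_i},2^{L_i})$-code.}

Consider such a view, of defect $r$. If $r\leq8b_i$, then
$2r\leq16b_i\leq L_i$, and Lemma \ref{lem-direct} applies. So assume that
$8b_i<r\leq r_i$.

Suppose that $i=\ell$. Then $r_\ell>b$, so \eqref{eq-stop} gives
$12b_\ell r\leq s$. Choose a power of two $q$ with
$b_\ell\leq q<2b_\ell$, and take the alignment of Lemma \ref{lem-FW}.
Views of defect zero have $(0,1)$-codes, so Lemma \ref{lem-step} gives a
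$(2^{1-q},2^{6q})$-code. This suffices, since $q\geq b_\ell$ and
$6q\leq12b_\ell\leq L_\ell$.

Suppose that $i<\ell$. Let $n=2^{b_i-1}$, so that $\log n<r/8$. Apply
part 1) of Lemma \ref{lem-sets} if $i<\ell_1$, and part 2) otherwise. We
get an $(r,r')$-alignment of size $n$ and rank $1$ with
$r'\leq\max\{r_{i+1},b_i\}$. By induction, all views of defect at most
$r'$ have $(2^{2-2b_i},2^{L_{i+1}})$-codes. We have
$$\frac1n+n\,2^{2-2b_i}=2^{2-b_i},\qquad n\,2^{L_{i+1}}=2^{L_i-1},$$
so Lemma \ref{lem-step} proves the claim.

Taking $i=0$ gives the code for $\pi_0$, with
$L=L_0\leq17\cdot2^{\ell_1}Xb$. Since $(4/3)^{5/2}>2$, we have
$2^{\ell_1}\leq2(12/\delta)^{5/2}$. Since $\lambda\geq1$, we have
$X\leq4(\ell_1+2)\lambda=O(\delta^{-1/2}\lambda)$. The bound on $L$
follows.
\end{IEEEproof}

\section{Coded Caching With Nearly Linear Subpacketization}

Suppose that $K\leq3^m$ and that $\pi_0$ has a $(\rho,w)$-code with cache
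sets $C_{v,j}$. Label the users by distinct elements of $U$. Cut each
file into $F=w|Y|$ packets,
$$\mathbf W_n=\big(W_{n,j,y}:j\in[w],\ y\in Y\big).$$

\textbf{Construction 1}:
\begin{itemize}
\item[(i)] (Placement) User $v$ stores $W_{n,j,y}$ for all $n\in[N]$,
$j\in[w]$ and $y\in C_{v,j}$.
\item[(ii)] (Delivery) Given $\mathbf d$, the server forms the tables
$$x_j(u,y)=\begin{cases}W_{d_u,j,y},&\text{if $u$ is a user},\\
0,&\text{otherwise},\end{cases}$$
and sends the broadcast of the code.
\item[(iii)] (Decoding) User $v$ runs the decoder of the code to find
$x_j(v,y)$ for all $j$ and $y$.
\end{itemize}

\begin{lem}\label{lem-scheme}
If $t\geq w$, then Construction 1 is a scheme for the $(K,M,N)$ system
with identical uncoded placement, binary linear delivery, $F=w3^{m+s}$
and $R\leq\rho3^m$.
\end{lem}
\begin{IEEEproof}
A user stores at most a fraction $w/3^m\leq t/K=M/N$ of each file. For
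$y\in C_{v,j}$, user $v$ holds packet $(j,y)$ of every file, so it knows
$x_j(u,y)$ for all $u\in U$. By Definition \ref{def-code} it recovers
$x_j(v,y)=W_{d_v,j,y}$ for all $j$ and $y$. The broadcast has at most
$\rho w|V|=\rho3^mF$ bits.
\end{IEEEproof}

\begin{thm}\label{thm-main}
There is an absolute constant $C\geq1$ with the following property. Let
$0<\delta\leq1$, $K\geq2$ and $g\geq2$, where $g$ may be real, and put
$$\Lambda=\log\Big(2+\min\Big\{\log g,\frac{\log K}{\log g}\Big\}\Big),
\qquad T=g^{C\Lambda/\delta^3}.$$
Every $(K,M,N)$ system with $KM/N\geq T$ has a scheme with identical
uncoded placement and binary linear delivery such that
$$R\leq K/g\qquad\text{and}\qquad F\leq TK^{1+\delta}.$$
\end{thm}
\begin{IEEEproof}
Let $m=\lceil\log_3K\rceil$, $s=\lceil\delta m\rceil$ and
$b=\lceil\log g\rceil+4$. Then $3^m<3K$, $m\leq2\log K$ and
$\log g\leq b\leq6\log g$. So in Lemma \ref{lem-main} we have
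$\lambda\leq\Lambda+\log6\leq4\Lambda$, and we obtain a
$(2^{2-b},2^L)$-code for $\pi_0$ with
$$L\leq24C_1\delta^{-3}\Lambda\log g.$$
Take $C=24C_1+5$. Then $t\geq T\geq 2^Lg^5\geq27\cdot2^L$, and Lemma
\ref{lem-scheme} gives a scheme with
$$R\leq2^{2-b}\cdot3K\leq K/g$$
and
$$F=2^L3^{m+s}\leq2^L\cdot3\,(3K)^{1+\delta}\leq TK^{1+\delta}.$$
\end{IEEEproof}

We now derive the three statements of the introduction. The schemes in
the following corollaries all have identical uncoded placement and binary
linear delivery. Two of the proofs use grouping \cite{SJTLD}: a scheme of
rate $R'$ for $K'\leq K$ users can be run on $\lceil K/K'\rceil$ groups.
This leaves $F$ unchanged and gives rate at most $2KR'/K'$.

\begin{cor}\label{cor-const}
For every $g\geq2$ and $\delta\in(0,1]$ there is a constant $t_0$ such
that every system with $t\geq t_0$ has a scheme with $R\leq K/g$ and
$F\leq4t_0^3(N/M)^{1+\delta}$.
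\end{cor}
\begin{IEEEproof}
Let $t_0=(2g)^{C\log(2+\log(2g))/\delta^3}$ and
$K'=\lceil t_0N/M\rceil$. Then $2\leq K'\leq K$. Apply Theorem
\ref{thm-main} to $K'$ users, with $2g$ in place of $g$. This is allowed
because $T\leq t_0\leq K'M/N$. We get rate at most $K'/(2g)$ and
$F\leq t_0(2t_0N/M)^{1+\delta}$. Now use grouping.
\end{IEEEproof}

\begin{cor}\label{cor-all}
Let $\delta\in(0,1]$ and $c=\delta^4/(32C)$. Every system with $t\geq4$
has a scheme with $F\leq K^{1+\delta}$ and
$R\leq2Kt^{-c/\log\log t}$.
\end{cor}
\begin{IEEEproof}
Put $g=t^{c/\log\log t}$. If $g<2$, send the requested files uncoded,
with $F=1$. Otherwise apply Theorem \ref{thm-main} with $\delta/2$ in
place of $\delta$. As $g\leq t$, we have
$\Lambda\leq\log(2+\log t)\leq2\log\log t$. So
$T\leq t^{16Cc/\delta^3}=t^{\delta/2}$, which is at most $t$ and at most
$K^{\delta/2}$.
\end{IEEEproof}

\begin{cor}\label{cor-poly}
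For every $\alpha\in(0,1)$ there are $\beta>0$ and $K_0$ such that every
system with $K\geq K_0$ and $t\geq K^\alpha$ has a scheme with $F\leq K$
and $R\leq K^{1-\beta}$.
\end{cor}
\begin{IEEEproof}
Let $K'=\lceil K^{1-\alpha/2}\rceil$, so that $K'M/N\geq K^{\alpha/2}$.
Apply Theorem \ref{thm-main} to $K'$ users, with $\delta=\alpha/4$ and
$g=2K^{\beta}$. For large $K$ we have $g\leq K^{2\beta}$, and also
$\Lambda\leq\log(2+1/\beta)$. Since $\beta\log(2+1/\beta)\to0$ as
$\beta\to0$, we can fix $\beta$ so that $T\leq K^{\alpha/4}$. Then, for
large $K$,
$$F\leq K^{\alpha/4}\big(2K^{1-\alpha/2}\big)^{1+\alpha/4}
\leq4K^{1-\alpha^2/8}\leq K.$$
Grouping gives $R\leq2K/g=K^{1-\beta}$.
\end{IEEEproof}

To compare these schemes with one-shot delivery, we record a bound for
PDAs. It is an entropy argument of the kind used in
\cite[Sec.~3.2]{AMS}, where the case of three users per transmission is
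treated with a better dependence on $t$.

\begin{thm}\label{thm-pda}
For every integer $g\geq1$ and every $\epsilon\in(0,1)$, every PDA for a
$(K,M,N)$ system satisfies
$$gR\geq(1-\epsilon)K-t-(t/\epsilon)^{g+1}F^{1/g}.$$
\end{thm}
\begin{IEEEproof}
Put $\tau=t/\epsilon$, and call a row \emph{light} if it has at most
$\tau$ stars. There are at most $tF$ stars in all, so at least
$(1-\epsilon)F$ rows are light. For each symbol, split its cells in light
rows into blocks of $g+1$ cells, leaving at most $g$ over. If $E$ is the
total number of cells in blocks, then
\begin{align}\label{eq-count}
(1-\epsilon)KF-tF\leq gS+E.
\end{align}

Assume that $E>0$. Choose a block uniformly at random, and list its cells
in uniformly random order as $(y_0,k_0),\dots,(y_g,k_g)$. Write
$\mathbf k=(k_1,\dots,k_g)$, and let $H$ denote entropy. The cell
$(y_0,k_0)$ is uniform on $E$ cells, so $H(k_0|y_0)\geq\log(E/F)$. For
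$i\geq1$ the cell $(y_0,k_i)$ is a star in a light row, so
$H(\mathbf k|y_0)\leq g\log\tau$. Hence
$$H(k_0|\mathbf k)\geq H(k_0|y_0,\mathbf k)\geq\log(E/F)-g\log\tau.$$
By symmetry, each term in the chain rule for $H(\mathbf k)$ is at least
$H(k_0|\mathbf k)$. Therefore
$$g\big(\log(E/F)-g\log\tau\big)\leq H(\mathbf k)\leq\log F+g\log\tau.$$
This gives $E/F\leq\tau^{g+1}F^{1/g}$, which also holds if $E=0$. Now
divide \eqref{eq-count} by $F$.
\end{IEEEproof}

As $K\to\infty$, we obtain the following comparisons.
\begin{itemize}
\item[1)] Fix $t$ and an integer $g\geq2$. Theorem \ref{thm-pda}, with
$g-1$ in place of $g$ and $\epsilon=1/(2g)$, shows that a PDA of rate at
most $K/g$ has $F=\Omega(K^{g-1})$. If $t\geq t_0$, Corollary
\ref{cor-const} reaches this rate with $F=O(K^{1+\delta})$.
\item[2)] Example \ref{exm-triples} already separates the two kinds of
delivery. For $K=3^m$ and $t=165$ it gives $R\leq K/15$ with
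$F=165K^{11}$, while a PDA needs $F=\Omega(K^{14})$.
\item[3)] Let $t=K^\alpha$ with $0<\alpha<1/6$. Theorem \ref{thm-pda}
with $g=2$ shows that a PDA with $F\leq K$ has $R\geq(1/2-o(1))K$.
Corollary \ref{cor-poly} gives $F\leq K$ and $R\leq K^{1-\beta}$.
\end{itemize}

\section{Conclusions}

With uncoded placement and binary linear delivery, any constant coding
gain can be obtained with $O(K^{1+\delta})$ packets per file, once the
caches together hold a large enough constant number of copies of the
library. The growth of the exponent with the gain is thus a feature of
one-shot delivery, and it disappears when users may combine
transmissions. We have not determined the optimal rate for given $t$ and
$F$. Two questions remain in particular. Can the gain
$t^{\Omega(1/\log\log t)}$ be raised to $t^{\Omega(1)}$ for all $t$ with
the same subpacketization? Does $F=O(K)$ suffice for every constant gain
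when $t$ is a large constant?

\end{document}
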